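# Federated Deep AUC Maximization at the Communication Cost of Plain Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated deep AUC maximization is a non-convex concave min-max problem with a large primal variable and a scalar dual variable. Under a Polyak-Łojasiewicz (PL) condition, the CODASCA algorithm of Yuan et al. solves it on heterogeneous data in $\widetilde O(1/\mu)$ rounds. That bound hides a polynomial in the dual condition number $\kappa_2$, and each of the $K$ machines uploads a model in every round.

We reduce both costs. With $\kappa$ the primal condition number and $\Delta$ the initial gap, our algorithm takes $O(\kappa\log(\Delta/\epsilon)+\log\kappa_2)$ rounds. If the sample losses are concave in the dual variable, as they are for AUC, the average machine uploads only $\widetilde O(1+\kappa/\sqrt K)$ model vectors in the whole run. The leading term of the sample complexity falls from $1/(\mu\epsilon)+1/(\mu^2K\epsilon)$ to $1/(\mu K\epsilon)$, which is optimal up to logarithms. The communication bounds extend to every fixed dual dimension and to problems without strong concavity. The main tool is that smoothness and concavity together make each sample's primal gradient nearly affine in the dual variable.

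## 1 Introduction

AUC is a standard criterion for classification with rare positives. In medical applications the data are spread over institutions whose populations differ and whose records cannot be pooled. The min-max form of the square AUC loss [2] makes federated training possible, and communication is then the main expense.

Yuan et al. [1] proposed CODASCA for this problem. Suppose that the losses are $\ell$-smooth, the objective is $\mu_2$-strongly concave in the dual variable, and the primal function is $L$-smooth and $\mu$-PL. Write $\kappa=\ell/\mu$ and $\kappa_2=\ell/\mu_2$. Their Theorem 2 allows arbitrary heterogeneity and uses $\widetilde O((L+\ell)/\mu)$ stages of order $\kappa_2^2$ rounds each. For AUC, $\mu_2=2p(1-p)$, where $p$ is the fraction of positives, so this guarantee deteriorates as the data become more imbalanced.

Polynomial dependence on $\kappa_2$ is known to be unavoidable in related min-max problems. However, those lower bounds use many dual variables, whereas AUC has one.

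**Table 1.** Bounds for a scalar dual variable. Our upload bounds assume concave sample losses. The last column shows leading terms in $\epsilon$ and omits variances. The CODASCA entry there also omits $\ell,L,\mu_2$. The quantities $D$ and $Q$ are defined in Section 3.

| Method | Rounds | Model vectors uploaded per machine | Samples per machine |
|---|---|---|---|
| CODASCA [1] | $\widetilde O\big(\kappa_2^2\frac{L+\ell}{\mu}\big)$ | $\widetilde O\big(\kappa_2^2\frac{L+\ell}{\mu}\big)$ | $\widetilde O\big(\frac1{\mu\epsilon}+\frac1{\mu^2K\epsilon}\big)$ |
| PES-STORM [3], $K=1$ | n/a | n/a | $\widetilde O\big(\frac{\kappa_2^2}{\mu\epsilon}\big)$ |
| This paper, $\mu_2>0$ | $O\big(\kappa\log\frac\Delta\epsilon+\log\kappa_2\big)$ | $\widetilde O\big(1+\frac\kappa{\sqrt K}\big)$ | $\widetilde O\big(\frac{\kappa_2}{\mu K\epsilon}\big)$ |
| This paper, $\mu_2=0$ | $O\big(\kappa\log\frac\Delta\epsilon+\log Q\big)$ | $\widetilde O\big(1+\frac\kappa{\sqrt K}\big)$ | $\widetilde O\big(\frac{\kappa^3D^2}{K\epsilon^2}\big)$ |

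We make three contributions.

- First, we give a baseline, DUTRA (dual tracking), that carries a set of candidate dual solutions from one proximal step to the next. The dual condition number enters its round count only through an additive logarithm.
- Second, we give DUTRA-AC, which uses control variates that are affine in the dual variable. For concave sample losses, its numbers of uploaded model vectors and of stochastic primal gradients have no polynomial dependence on $\kappa_2$.
- Third, we show that these communication bounds need neither strong concavity, nor smoothness in the dual variable, nor smoothness of the primal function.

## 2 Related Work

**Federated min-max optimization.** After [1], federated rates were improved in [4, 5, 6], and [7] treats AUC with cyclic client participation. Guo et al. [3] obtain a $1/(\mu\epsilon)$ sample complexity on one machine under the primal PL condition. These methods pay polynomially in $\kappa_2$. For finding stationary points, such a dependence is necessary when the dual dimension may grow [8, 9].

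**PL minimization.** Deterministic first-order methods need $\Omega(\kappa\log(\Delta/\epsilon))$ gradients for large $\kappa$ [10]. MARINA and DASHA [11, 12] upload the equivalent of $\widetilde O(1+\kappa/\sqrt K)$ vectors per machine. The corresponding $\sqrt K$ factor in the total is unavoidable in the incremental oracle model [13]. These are the rates we aim to match for min-max problems.

**Few dual variables.** The closest algorithmic work is that of Xu [14] and Gladin et al. [15]. They combine cutting planes in a small block of variables with gradient steps in a large block. Solving each proximal subproblem this way costs multiplicative logarithms and, in a federated system, gradients from all machines at every step. Our additions are the reuse of the localization set and the affine control variates.

**Borrowed tools.** We use the proximal framework of [1, 3], nested variance reduction [16], barycentric spanners [17], cutting-plane certificates [18], and the median trick [19].

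## 3 Preliminaries and Notations

We study
$$
\min_{v\in\mathbb R^d}\ \phi(v),\qquad \phi(v)=\max_{\alpha\in\mathcal A}f(v,\alpha),\qquad f=\frac1K\sum_{k=1}^K f_k,\qquad f_k=\mathbb E_{\xi\sim\mathbb P_k}F_k(\cdot,\cdot\,;\xi),
$$
where $\mathcal A\subseteq\mathbb R^m$ is convex. For AUC, $m=1$ and $v$ consists of the network weights and two scalars $a,b$. If $h$ is the score of a sample and $\mathbb I_\pm$ indicate its label, then
$$
F_k=(1-p)(h-a)^2\mathbb I_++p(h-b)^2\mathbb I_-+2(1+\alpha)\big(ph\mathbb I_--(1-p)h\mathbb I_+\big)-p(1-p)\alpha^2 .
$$

In a *round*, the server broadcasts some points, and selected machines reply with combinations of stochastic gradients at those points. A sample may be evaluated at several points. A *model vector* is an element of $\mathbb R^d$.

**Assumption 1.**

1. Each $F_k(\cdot,\alpha;\xi)$ has an $\ell$-Lipschitz gradient.
2. The stochastic gradients in $v$ and $\alpha$ are unbiased for those of $f_k$. Their variances, averaged over the machines, are at most $\sigma_v^2$ and $\sigma_\alpha^2$.
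3. For some $0<\mu\le\ell$ and all $v$, $\operatorname{dist}(0,\partial\phi(v))^2\ge2\mu(\phi(v)-\phi^*)$, where $\phi^*=\inf\phi$.
4. We know $v_0$ with $\phi(v_0)-\phi^*\le\Delta$.

**Assumption 2.** One of the following holds.

- **(SC)** $\mathcal A=\mathbb R^m$, each $F_k$ is jointly $\ell$-smooth, and $f(v,\cdot)$ is $\mu_2$-strongly concave. We know $\alpha_{\rm in}$ with $\phi(v_0)-f(v_0,\alpha_{\rm in})\le\Delta$. Put $Q=\kappa_2$.
- **(C)** $\mathcal A$ is a convex body of diameter $D$, each $F_k(v,\cdot\,;\xi)$ is concave, and $\|\nabla_\alpha f\|\le G$. Put $Q=1+GD/\Delta$.

Set $\chi=1$ if every $F_k(v,\cdot\,;\xi)$ is concave, and $\chi=\kappa_2$ otherwise.

**Remark.** Case (SC) with $m=1$ is the setting of [1, Theorem 2], whose proof also uses a bound on the initial duality gap. For AUC we have $\chi=1$. Nothing is assumed about the similarity of the $f_k$. In case (C), $\phi$ may be non-smooth, and $\partial\phi$ is its Fréchet subdifferential.

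**Notations.** Theorems and propositions are stated in the original units. In algorithms, lemmas and their proofs we divide the objective by $\ell$, so that $\ell=1$. For a center $z\in\mathbb R^d$, define
$$
f^z(v,\alpha)=f(v,\alpha)+\|v-z\|^2,\qquad \Psi_z(\alpha)=\min_vf^z(v,\alpha),\qquad P(z)=\min_v\{\phi(v)+\|v-z\|^2\}.
$$
The function $f^z$ is $1$-strongly convex and $3$-smooth in $v$. By the minimax theorem it has a saddle point $(\bar v(z),\bar\alpha(z))$ with value $P(z)$. Let $v_z(\alpha)$ minimize $f^z(\cdot,\alpha)$, and put
$$
u_z(\alpha)=P(z)-\Psi_z(\alpha),\qquad \mathcal U_z(\lambda)=\{\alpha\in\mathcal A:u_z(\alpha)\le\lambda\},\qquad \mathcal E_z(v,\alpha)=\|v-\bar v(z)\|+\sqrt{u_z(\alpha)}.
$$
The dual gap $u_z$ is convex and non-negative, and it vanishes at $\bar\alpha(z)$.

We write $\mathbb B$ for the unit ball and $C$ for absolute constants. The notation $O$ hides only absolute constants. The notation $\widetilde O$ also hides polynomials in $m$ and in the logarithms of $\kappa,Q,\Delta/\epsilon,1/\delta$. Throughout, $\epsilon\le\Delta/2$.

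## 4 DUTRA: A Baseline that Tracks the Dual Solution

The algorithm runs in stages. A stage has a radius $r$ and takes steps of length $r$ on the envelope $P$. The server maintains a convex body $S\supseteq\mathcal U_z(\lambda)$, which is an interval when $m=1$. Let $c$ and $\Sigma$ denote the mean and covariance of the uniform distribution on the current $S$. Set
$$
\eta=\frac1{6000m},\qquad \lambda=4\eta r^2,\qquad R=\frac{4m}\eta .
$$

Gradient estimates at $w=(y,\alpha)$ are called *accurate* if
$$
\|\hat g_v-\nabla_vf(w)\|\le\eta(\mathcal E_z(w)+r),\qquad
\|\hat g_\alpha-\nabla_\alpha f(w)\|\le
\begin{cases}\eta\sqrt{\mu_2}\,(\mathcal E_z(w)+r)&\text{(SC)},\\ \eta r^2/D&\text{(C)}.\end{cases}
\tag{1}
$$

The subroutine **Probe**$(\alpha)$ starts from $y=v$ and repeats $y\leftarrow z-\frac12\hat g_v(y,\alpha)$ a total of $\lceil4\log(3/\eta)\rceil$ times. It returns $y$ and $q=\hat g_\alpha(y,\alpha)$.

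**Algorithm 1: DUTRA**

1. Set $z=v=v_0$ and $r=\sqrt\Delta$. Let $S=\alpha_{\rm in}+4\kappa_2\sqrt\Delta\,\mathbb B$ in case (SC), and $S=\mathcal A$ in case (C).
2. Call Locate, which updates $v$ and $S$.
3. *(Move.)* If $\|v-z\|\ge2r$, set $z\leftarrow z+r\frac{v-z}{\|v-z\|}$ and $S\leftarrow\mathcal A\cap(c+R\Sigma^{1/2}\mathbb B)$, and go to 2.
4. *(New stage.)* If $28\kappa r^2>\epsilon$, halve $r$ and go to 2.
5. Return Recover.

**Algorithm 2: Locate**

1. Set $\alpha_0=c$ and $\alpha_i=c+\frac1{10}\Sigma^{1/2}\mathbf e_i$ for $i=1,\dots,m$, where $\mathbf e_i$ are the standard basis vectors.
2. Compute $(y_i,q_i)=\text{Probe}(\alpha_i)$ for $i=0,\dots,m$ in parallel.
3. *(Cut.)* If $\|\Sigma^{1/2}q_i\|\ge20\lambda$ for some $i$, set $S\leftarrow\{\beta\in S:\langle q_i,\beta-\alpha_i\rangle\ge-2\lambda\}$ and go to 1.
4. Set $v\leftarrow y_0$ and return the *frame* $\big((v,\alpha_0),\dots,(v,\alpha_m)\big)$.

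The subroutine **Recover** turns a small envelope gap into a small gap in $\phi$. Let $S_0=c+r\sqrt{\kappa_2}\,\mathbb B$ in case (SC), and $S_0=\mathcal A$ in case (C). For $n=1,2,\dots$, it probes the centroid $\beta_n$ of $S_{n-1}$, obtains $(y_n,q_n)$, and sets $S_n=\{\beta\in S_{n-1}:\langle q_n,\beta-\beta_n\rangle\ge0\}$. It stops once there are convex weights $t_i$ with
$$
\max_{\beta\in S_0}\sum_{i\le n}t_i\langle q_i,\beta-\beta_i\rangle\le\lambda,\tag{2}
$$
and returns $\hat v=\sum_it_iy_i$.

**Lemma 1** (One call of Algorithm 2). *Suppose that the estimates are accurate and that, on entry,*
$$
\mathcal U_z(\lambda)\subseteq S\subseteq\mathcal A,\qquad\|v-\bar v(z)\|\le3r.\tag{3}
$$
*Then every cut preserves (3) and multiplies the volume of $S$ by at most $5/6$. On return, $\|v-\bar v(z)\|\le r$ and $u_z(\alpha_i)\le r^2/16$ for all $i$.*

**Remark.** A probe solves its inner problem only to an accuracy proportional to $u_z(\alpha)+r^2$. This is enough for a valid cut, so a very poor dual point takes no longer to process than a good one.

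**Theorem 1.** *Under Assumptions 1 and 2, if all estimates are accurate, Algorithm 1 returns $\hat v$ with $\phi(\hat v)-\phi^*\le\epsilon$. Each stage makes at most $108\kappa$ moves. The number of successive batches of at most $m+1$ estimates is*
$$
O\Big(m\log^2(2m)\big(\kappa\log\tfrac\Delta\epsilon+\log Q\big)\Big).\tag{4}
$$

**Remark.** With $m=1$ and exact gradients, the method uses $O(\kappa\log(\Delta/\epsilon)+\log Q)$ gradient evaluations. Apart from the additive term, this matches the lower bound of [10] for problems with no dual variable.

## 5 DUTRA-AC

Large batches on all machines would satisfy (1), but every machine would then upload a model vector in every round.

> *Can we estimate primal gradients from a few machines, even though the dual variable may travel much farther than the primal variable?*

An ordinary control variate has variance proportional to the squared dual displacement, which brings back a factor $\kappa_2$. The next lemma shows that, for concave samples, an affine control variate avoids this factor.

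Let $\zeta=(k,\xi)$ with $k$ uniform and $\xi\sim\mathbb P_k$. Write $F(w;\zeta)=F_k(w;\xi)$ and $\|X\|_{L^2}^2=\mathbb E_\zeta\|X\|^2$.

**Lemma 2** (Near-affinity). *Let $w_i=(v_i,\alpha_i)$ be finitely many points with $\mathcal E_z(w_i)\le E$. Let $\sum_i\tau_i=0$ and $\sum_i\tau_i\alpha_i=0$. Then*
$$
\Big\|\sum_i\tau_i\nabla_vF(w_i;\zeta)\Big\|_{L^2}\le3\sqrt\chi\,E\,\|\tau\|_1 .
$$
*In case (SC), the same bound holds for $\nabla_\alpha F$.*

**Remark.** For $\chi=1$, the distances between the $\alpha_i$ do not appear. The proof observes that a Jensen gap in $\alpha$ is a non-negative smooth function of $v$, so its value controls its gradient.

**Averaging.** For a random vector $X(\zeta)$, a *group average* of size $b$, rounded up to an integer, is formed as follows. If $b<K$, then $b$ distinct random machines draw one fresh sample each. Otherwise every machine draws $\lceil b/K\rceil$ fresh samples. Each participating machine uploads one average.

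The procedure $\text{Mean}(X,b)$ forms $M$ independent group averages. It returns the one that is the center of the smallest ball containing more than half of them.

**Parameters.** We treat the two gradient blocks separately. Below, $\nabla$ denotes the block in question, with the following parameters.

| Block | $\omega$ | $N$ |
|---|---|---|
| primal | $\chi$ | $\sigma_v^2/r^2$ |
| dual, (SC) | $\chi\kappa_2$ | $\kappa_2\sigma_\alpha^2/r^2$ |
| dual, (C) | $\infty$ | $D^2\sigma_\alpha^2/r^4$ |

Let $B=Cm^{11}\log^2(2\kappa)$ with $C$ large enough. The *direct estimate* at $w$ is $\text{Mean}(\nabla F(w),B(K+N))$. We use it in the very first call of Locate, in Recover, and whenever $\omega>K+N$. Otherwise we use levels $0,\dots,J$, where $J\ge0$ is the least integer with
$$
2^J\ge\min\Big\{\kappa,\sqrt{(K+N)/\omega}\Big\}.
$$

**Control variates.** Level $j$ stores a list $\mathsf F_j$ of $m+1$ points $w_i=(v_i,\alpha_i)$ whose dual parts are affinely independent. Let $\tau^j_i(\beta)$ be the affine coordinates of $\beta$ with respect to these dual parts, and define
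$$
I_j(\beta;\zeta)=\sum_i\tau^j_i(\beta)\nabla F(w_i;\zeta),\qquad I_{J+1}=0 .
$$

Number the frames of a stage by $t=0,1,\dots$. Frame $0$ is the last frame of the preceding stage or, in the first stage, the frame returned by the first call.

**Algorithm 3: Update on receiving frame $t$**

1. For each $j\le J$ such that $2^j$ divides $t$, reset $\mathsf F_j$ to frame $t$. This starts a new *$j$-period*.
2. For each $j$, while some frame point $(v',\beta)$ of the current $j$-period has $|\tau^j_i(\beta)|>2$, replace the $i$th point of $\mathsf F_j$ by it.
3. For each $j$ such that $\mathsf F_j$ or $\mathsf F_{j+1}$ was reset or changed, recompute the affine map $H_j$ by setting
$$
H_j(\beta)=\text{Mean}\big(\nabla F(v',\beta)-I_{j+1}(\beta),\,b_j\big)\quad\text{for every }(v',\beta)\in\mathsf F_j .
$$
Here $b_j=B\omega4^j$ for $j<J$, and $b_J=B(K+N)$.

Step 3 takes one round. DUTRA-AC is Algorithm 1 with the estimates
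$$
\hat g(y,\alpha)=\text{Mean}\big(\nabla F(y,\alpha)-I_0(\alpha),\,B\omega\big)+\sum_{j=0}^JH_j(\alpha).\tag{5}
$$

**Lemma 3** (One stage of DUTRA-AC). *For a suitable $M=\widetilde O(1)$, with probability at least $1-\delta$ all estimates in the run are accurate. On this event, one stage and one gradient block cost*
$$
\widetilde O\big(K+\kappa\min\{K,\sqrt{\omega K}\}\big)\ \text{uploads in total},\qquad
\widetilde O\Big(\kappa+\frac{N+\kappa\min\{N,\sqrt{\omega N}\}}K\Big)\ \text{samples per machine}.
$$

We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 2, DUTRA-AC returns $\hat v$ with $\phi(\hat v)-\phi^*\le\epsilon$ with probability at least $1-\delta$, at the following cost.*

*(a) The number of rounds is bounded by (4). For a scalar dual variable it is*
$$
O\big(\kappa\log(\Delta/\epsilon)+\log Q\big).
$$

*(b) All machines together upload $\widetilde O\big(K+\kappa\min\{K,\sqrt{\chi K}\}\big)$ model vectors. In addition, each machine uploads $\widetilde O(\kappa)$ scalars, and the server broadcasts $\widetilde O(\kappa)$ points.*

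*(c) For primal gradients, each machine draws*
$$
\widetilde O\Big(\frac{\sigma_v^2}{K\mu\epsilon}+\frac{\kappa\sqrt\chi\,\sigma_v}{K\sqrt{\mu\epsilon}}+\kappa\Big)
$$
*samples. For dual gradients, it draws*
$$
\widetilde O\Big(\frac{\kappa_2\sigma_\alpha^2}{K\mu\epsilon}+\frac{\kappa\kappa_2\sqrt\chi\,\sigma_\alpha}{K\sqrt{\mu\epsilon}}+\kappa\Big)\ \text{in case (SC)},\qquad
\widetilde O\Big(\frac{\kappa^3D^2\sigma_\alpha^2}{K\epsilon^2}+\kappa\Big)\ \text{in case (C)}.
$$
*Each sample is evaluated at no more than $m+2$ points.*

*In case (SC), the same bounds hold for the guarantee $\mathbb E[\phi(\hat v)-\phi^*]\le\epsilon$.*

A standard two-point argument shows that the leading sample term cannot be improved beyond logarithms.

**Proposition 1.** *Let $m=1$, $\max\{\mu,\mu_2\}\le\ell/4$ and $5\epsilon\le\Delta$. Suppose that an algorithm draws $n$ samples per machine and has expected gap at most $\epsilon$ on every (SC) problem with $\chi=1$. Then, regardless of its communication,*
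$$
n\ge\frac{\sigma_v^2+\kappa_2\sigma_\alpha^2}{160K\mu\epsilon}.
$$

**Remark.** (i) The smoothness constant $L$ does not appear in Theorem 2. Every sample term that is polynomial in $1/\epsilon$ is divided by $K$, so the term $1/(\mu\epsilon)$ of [1], which limits the speedup, is gone.

(ii) If $\chi=1$ and $K\ge\kappa^2$, the average machine uploads only polylogarithmically many model vectors. Machines must still receive the broadcast points in order to compute their scalars.

(iii) For AUC with $|h|\le1$, the random part of $\nabla_\alpha F$ has second moment at most $4p(1-p)=2\mu_2$. Hence $\kappa_2\sigma_\alpha^2\le2\ell$. For given $\ell,\mu,\sigma_v$, the imbalance ratio therefore affects the rounds, the uploads and the leading sample term only through logarithms.

## 6 Conclusion

With a fixed number of dual variables and concave sample losses, federated min-max optimization under the PL condition attains the communication rates known for minimization. The overhead is an additive logarithm in rounds and logarithmic factors in uploads.

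We have not optimized the dependence on $m$ or the dual sample bound in case (C), and we do not know whether the factor $\sqrt\chi$ is necessary. The results are theoretical, and we report no experiments.

## References

1. Z. Yuan, Z. Guo, Y. Xu, Y. Ying, T. Yang. Federated deep AUC maximization for heterogeneous data with a constant communication complexity. ICML 2021; arXiv:2102.04635.
2. Y. Ying, L. Wen, S. Lyu. Stochastic online AUC maximization. NeurIPS 2016.
3. Z. Guo, Y. Yan, Z. Yuan, T. Yang. Fast objective & duality gap convergence for non-convex strongly-concave min-max problems with PL condition. JMLR 24, 2023.
4. P. Sharma, R. Panda, G. Joshi, P. Varshney. Federated minimax optimization: improved convergence analyses and algorithms. arXiv:2203.04850.
5. X. Wu et al. Solving a class of non-convex minimax optimization in federated learning. arXiv:2310.03613.
6. W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. arXiv:2311.00944.
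7. U. Vangapally, W. Wu, C. Chen, Z. Guo. Communication-efficient federated AUC maximization with cyclic client participation. arXiv:2601.01649.
8. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI 2021.
9. S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
10. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. COLT 2023.
11. E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: faster non-convex distributed learning with compression. ICML 2021.
12. A. Tyurin, P. Richtárik. DASHA: distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization. arXiv:2202.01268.
13. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
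14. Y. Xu. First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim., 2022.
15. E. Gladin et al. Solving smooth min-min and min-max problems by mixed oracle algorithms. MOTOR 2021.
16. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. JMLR 21, 2020.
17. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
18. A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
19. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
20. R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom., 1995.
21. D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.

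## Appendix A: Auxiliary Lemmas

We omit the argument $z$ when it is fixed.

**Lemma 4.** *For all $z,z'$ and $\alpha\in\mathcal A$:*

*(a) $P-u(\alpha)\le f^z(\bar v,\alpha)\le P$ and $\|v_z(\alpha)-\bar v\|^2\le2u(\alpha)$.*

*(b) $P(z')\le P(z)+2\langle z-\bar v(z),z'-z\rangle+\|z'-z\|^2$.*

*(c) As functions of $z$, $\bar v(z)$ is $2$-Lipschitz and $\sqrt{u_z(\alpha)}$ is $\sqrt2$-Lipschitz. Hence $\mathcal E_z$ is $4$-Lipschitz in $z$.*

*(d) $\|z-\bar v\|^2\le P-\phi^*\le3\kappa\|z-\bar v\|^2$.*

*(e) In case (SC), $\frac{\mu_2}2\|\alpha-\bar\alpha\|^2\le u(\alpha)\le\|\alpha-\bar\alpha\|^2$. In case (C), $u(\alpha)\le G\|\alpha-\bar\alpha\|$.*

*Proof.* (a) Strong convexity gives $P\ge f^z(\bar v,\alpha)\ge\Psi(\alpha)+\frac12\|\bar v-v_z(\alpha)\|^2$.

(b) Use $\bar v(z)$ as a candidate in the definition of $P(z')$.

(c) The point $\bar v(z)$ minimizes $\phi(v)+\|v\|^2-2\langle z,v\rangle$, and $\phi+\|\cdot\|^2$ is $1$-strongly convex. This gives the first claim.

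For the second, let $x=z'-z$. Then $f^{z'}(v,\alpha)=f^z(v,\alpha)+2\langle z-v,x\rangle+\|x\|^2$. Bound $f^z$ below by $\Psi_z(\alpha)+\frac12\|v-v_z(\alpha)\|^2$ and minimize over $v$ to obtain
$$
\Psi_{z'}(\alpha)\ge\Psi_z(\alpha)+2\langle z-v_z(\alpha),x\rangle-\|x\|^2 .
$$
Subtracting this from (b) and using (a),
$$
u_{z'}(\alpha)\le u_z(\alpha)+2\sqrt{2u_z(\alpha)}\|x\|+2\|x\|^2=\big(\sqrt{u_z(\alpha)}+\sqrt2\|x\|\big)^2 .
$$

(d) We have $P-\phi^*=\phi(\bar v)-\phi^*+\|z-\bar v\|^2$. Since $2(z-\bar v)\in\partial\phi(\bar v)$, the PL condition gives $0\le\phi(\bar v)-\phi^*\le2\kappa\|z-\bar v\|^2$.

(e) The function $\Psi$ is an infimum of $\mu_2$-strongly concave functions in case (SC), and of $G$-Lipschitz functions in case (C). It inherits these properties. For the remaining upper bound in case (SC), both partial gradients of $f^z$ vanish at the saddle point. Therefore
$$
\Psi(\alpha)\ge f^z(\bar v,\alpha)-\tfrac12\|\nabla_vf^z(\bar v,\alpha)\|^2\ge P-\|\alpha-\bar\alpha\|^2 .\qquad\square
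$$

**Lemma 5** ([20, 21]). *Let the uniform distribution on a convex body $S\subset\mathbb R^m$ have mean zero and identity covariance. Then $\mathbb B\subseteq S\subseteq(m+1)\mathbb B$. Every half-space that contains a point of norm at most $t$ contains at least a fraction $1/e-t$ of the volume of $S$.*

For a general body we apply this lemma in the *normalized coordinates* $\Sigma^{-1/2}(\beta-c)$.

**Lemma 6.** *If $\mathcal U_z(\lambda)\subseteq S$ and $t\ge1$, then $\mathcal U_z(t\lambda)\subseteq c+4mt\,\Sigma^{1/2}\mathbb B$.*

*Proof.* Let $u(\beta)\le t\lambda$. By convexity, $\beta'=\bar\alpha+(\beta-\bar\alpha)/t$ lies in $\mathcal U_z(\lambda)$, and so does $\bar\alpha$. Hence $\beta=t\beta'-(t-1)\bar\alpha$ has normalized norm at most $(2t-1)(m+1)\le4mt$. $\square$

**Lemma 7.** *With probability at least $1-e^{-M/4}$, $\mathrm{Mean}(X,b)$ is within $9\|X\|_{L^2}/\sqrt b$ of $\mathbb EX$. If $b\ge K$, then $\|X\|_{L^2}^2$ may be replaced by the average of the within-machine variances of $X$.*

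*Proof.* Let $s^2$ be the relevant second moment divided by $b$. A group average is unbiased and has variance at most $s^2$, since sampling machines without replacement does not increase the variance. By Chebyshev's inequality it lies within $\sqrt8s$ of $\mathbb EX$ with probability at least $7/8$.

By Hoeffding's inequality, more than half of the groups do so with probability at least $1-e^{-M/4}$. In that event the selected ball has radius at most $2\sqrt8s$ and contains one of these groups. The error is then at most $3\sqrt8s\le9s$. $\square$

## Appendix B: Analysis of DUTRA

Throughout this appendix all estimates are accurate.

### B.1 Lemmas

**Lemma 8.** *If $\|v-\bar v\|\le3r$, the output $(y,q)$ of $\mathrm{Probe}(\alpha)$ satisfies $\|y-\bar v\|\le2\sqrt{u(\alpha)}+r/2$. For every $\beta\in\mathcal A$,*
$$
f^z(y,\beta)\le P-\tfrac12u(\alpha)+\lambda+\langle q,\beta-\alpha\rangle,\tag{6}
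$$
$$
\langle q,\beta-\alpha\rangle\ge\tfrac12u(\alpha)-\lambda-u(\beta).\tag{7}
$$

*Proof.* Let $\rho=\sqrt{u(\alpha)}+r$, and let $e_t$ be the distance from the $t$th iterate to $v_z(\alpha)$. By Lemma 4(a), $e_0\le3\rho$, and $\mathcal E_z+r\le e_t+3\rho$ at the $t$th iterate.

The map $y\mapsto z-\frac12\nabla_vf(y,\alpha)$ is a $\frac12$-contraction with fixed point $v_z(\alpha)$. So (1) gives
$$
e_{t+1}\le\tfrac12e_t+\tfrac\eta2(e_t+3\rho)\le\tfrac34e_t+\tfrac32\eta\rho .
$$
Thus $e_t\le3(3/4)^t\rho+6\eta\rho$, and the final error is at most $7\eta\rho$. Together with Lemma 4(a), this proves the bound on $\|y-\bar v\|$. By $3$-smoothness it also gives
$$
f^z(y,\alpha)\le P-u(\alpha)+\eta\rho^2 .
$$

Let $g=\nabla_\alpha f(y,\alpha)$, and read $\mu_2=0$ in case (C). Concavity gives
$$
f^z(y,\beta)\le f^z(y,\alpha)+\langle q,\beta-\alpha\rangle+\Big[\langle g-q,\beta-\alpha\rangle-\tfrac{\mu_2}2\|\beta-\alpha\|^2\Big].
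$$
In case (SC), the bracket is at most $\|g-q\|^2/(2\mu_2)\le8\eta^2\rho^2$. In case (C), it is at most $\eta r^2$. In both cases it is at most $\eta\rho^2$.

Since $2\eta\rho^2\le4\eta u(\alpha)+\lambda$, we obtain (6). Inequality (7) follows because $f^z(y,\beta)\ge P-u(\beta)$. $\square$

**Lemma 9.** *Suppose that $\|v-\bar v\|\le r$ and $u(c)\le r^2/16$. Then Recover makes $O\big(m\log(2+\max_{S_0}u/\lambda)\big)$ probes, and its output satisfies $\phi(\hat v)+\|\hat v-z\|^2\le P+r^2$.*

*Proof.* Put $V=\lambda+\max_{S_0}u$. By (7), $\langle q_i,\beta-\beta_i\rangle\ge-V$ on $S_0$.

Suppose that no weights satisfy (2) after $n$ probes. By the minimax theorem, some $\beta^\circ\in S_0$ has $\langle q_i,\beta^\circ-\beta_i\rangle>\lambda$ for all $i\le n$. In particular, every $q_i$ is nonzero. With $\theta=\lambda/(\lambda+V)$, the set $(1-\theta)\beta^\circ+\theta S_0$ survives all $n$ cuts. Lemma 5 gives $\theta^m\le(1-1/e)^n$, which bounds $n$.

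At termination, convexity in $v$ together with (2) and (6) gives $f^z(\hat v,\beta)\le P+2\lambda$ on $S_0$. This settles case (C).

In case (SC), Lemma 4(e) shows that $S_0$ contains the ball of radius $t_0=r/(2\sqrt{\mu_2})$ about $\bar\alpha$. For a unit vector $x$, the function
$$
\psi(t)=f^z(\hat v,\bar\alpha+tx)-P+\tfrac{\mu_2}2t^2
$$
is concave, with $\psi(0)\ge0$ and $\psi(t_0)\le2\lambda+r^2/8\le r^2/4$. Hence $\psi(t)\le(t/t_0)r^2/4$ for $t\ge t_0$. For such $t$,
$$
f^z(\hat v,\bar\alpha+tx)-P\le\tfrac12r\sqrt{\mu_2}\,t-\tfrac12\mu_2t^2\le r^2/8 .
$$
Maximizing over the dual variable completes the proof. $\square$

### B.2 Proof of Lemma 1

The test points lie in $S$ by Lemma 5. By (7), every $\beta\in\mathcal U_z(\lambda)$ has $\langle q_i,\beta-\alpha_i\rangle\ge-2\lambda$, so cuts preserve (3).

In normalized coordinates, $\alpha_i$ has norm at most $1/10$, and the cutting hyperplane is within $1/10$ of $\alpha_i$. By Lemma 5, a cut removes at least a fraction $1/e-1/5>1/6$ of the volume. The set $\mathcal U_z(\lambda)$ has positive volume by Lemma 4(e), so the call terminates.

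When no cut is made, apply (7) with $\beta=\bar\alpha\in S$:
$$
u(\alpha_i)\le2\lambda+2\cdot20\lambda\,(m+1.1)\le86m\lambda\le r^2/16 .
$$
Lemma 8 then gives $\|y_0-\bar v\|\le r$. $\square$

### B.3 Main Proof of Theorem 1

**Initialization.** Since $P(v_0)\le\phi(v_0)$, Lemma 4(d) gives $\|v_0-\bar v\|\le\sqrt\Delta=r$. This proves (3) in case (C).

In case (SC), the maximizer of $f(v,\cdot)$ is $\kappa_2$-Lipschitz in $v$. So every point of $\mathcal U_{v_0}(\lambda)$ is within
$$
\sqrt{2\kappa_2\lambda}+\kappa_2\sqrt\Delta+\sqrt{2\kappa_2\Delta}\le4\kappa_2\sqrt\Delta
$$
of $\alpha_{\rm in}$, and (3) holds again.

**A move.** By Lemma 1 and Lemma 4(b), the new center $z'$ satisfies
$$
P(z')\le P(z)-2r\|v-z\|+2r^2+r^2\le P(z)-r^2 .
$$
Lemma 4(c) gives $\|v-\bar v(z')\|\le3r$ and
$$
\mathcal U_{z'}(\lambda)\subseteq\mathcal U_z(4r^2)=\mathcal U_z(\lambda/\eta).
$$
By Lemma 6, the new body contains this set, so (3) is restored. By Lemma 5, the volume grows by a factor of at most $R^m$.

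**The end of a stage.** Here $\|z-\bar v\|\le3r$, so $P(z)-\phi^*\le27\kappa r^2$ by Lemma 4(d). Halving $r$ preserves (3). After the last stage, Lemma 9 gives $\phi(\hat v)-\phi^*\le28\kappa r^2\le\epsilon$.

**Counting moves.** Stage $s=0,1,\dots,s_*$ has $r^2=4^{-s}\Delta$, and $4^{s_*}\le112\kappa\Delta/\epsilon$. It begins with $P-\phi^*\le\min\{4^s,108\kappa\}\,r^2$, so it makes at most $\min\{4^s,108\kappa\}$ moves. Summing over the stages, Locate is called $O(\kappa\log(\Delta/\epsilon))$ times.

**Counting cuts.** By Lemma 4(e), $\mathcal U_z(\lambda)$ contains a ball of radius $\sqrt\lambda$ in case (SC). In case (C), it contains a copy of $\mathcal A$ scaled by $\min\{1,\lambda/(GD)\}$. The logarithm of the ratio of the initial to the final volume is therefore
$$
O\big(m\log(mQ\kappa\Delta/\epsilon)\big).\tag{8}
$$
A cut lowers the log-volume by at least $1/6$, and a move raises it by at most $m\log R$. So the total number of cuts is $O(m\log(2m)\,\kappa\log(\Delta/\epsilon))$ plus (8).

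The bound (8) also covers the cuts of the very first call. It covers the probes of Recover as well, because $\max_{S_0}u$ is at most $3\kappa_2r^2$ in case (SC) and at most $GD$ in case (C). Each probe uses $O(\log(2m))$ successive estimates, and (4) follows. $\square$

## Appendix C: Proof of Lemma 2

Suppose first that all samples are concave in $\alpha$, and assume $\tau\neq0$. Replacing each $v_i$ by $\bar v$ changes the sum by at most $E\|\tau\|_1$.

Let $t^\pm=2\tau^\pm/\|\tau\|_1$, where $\tau^\pm$ are the positive and negative parts of $\tau$. By hypothesis, $t^+$ and $t^-$ are probability vectors with a common barycenter $\beta=\sum_it_i^\pm\alpha_i\in\mathcal A$. Define the Jensen gaps
$$
\Gamma_\pm(v;\zeta)=F(v,\beta;\zeta)-\sum_it_i^\pm F(v,\alpha_i;\zeta).
$$
They are non-negative on $\mathbb R^d$ by concavity, and they are $2$-smooth. A gradient step of size $1/2$ lowers $\Gamma_\pm$ by at least $\|\nabla\Gamma_\pm\|^2/4$. Hence $\|\nabla\Gamma_\pm\|^2\le4\Gamma_\pm$. Taking expectations and using Lemma 4(a),
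$$
\mathbb E\|\nabla\Gamma_\pm(\bar v;\zeta)\|^2\le4\Big(f^z(\bar v,\beta)-\sum_it_i^\pm f^z(\bar v,\alpha_i)\Big)\le4\sum_it_i^\pm u(\alpha_i)\le4E^2 .
$$
Since
$$
\sum_i\tau_i\nabla_vF(\bar v,\alpha_i;\zeta)=\tfrac12\|\tau\|_1\big(\nabla\Gamma_-(\bar v;\zeta)-\nabla\Gamma_+(\bar v;\zeta)\big),
$$
the primal bound follows.

For the dual block in case (SC), the function $\psi=F(\bar v,\cdot\,;\zeta)$ is concave and $1$-smooth on $\mathbb R^m$. Thus
$$
\|\nabla\psi(\alpha_i)-\nabla\psi(\bar\alpha)\|^2\le2\big[\psi(\bar\alpha)+\langle\nabla\psi(\bar\alpha),\alpha_i-\bar\alpha\rangle-\psi(\alpha_i)\big].
$$
Because $\nabla_\alpha f(\bar v,\bar\alpha)=0$, the right side has expectation at most $2u(\alpha_i)$. Therefore $\|\nabla_\alpha F(w_i)-\nabla_\alpha F(\bar v,\bar\alpha)\|_{L^2}\le\sqrt2E$. The claim follows from $\sum_i\tau_i=0$.

Finally, if the samples are not all concave, we are in case (SC) with $\chi=\kappa_2$. Lemma 4(e) gives $\|w_i-(\bar v,\bar\alpha)\|\le\sqrt{2\kappa_2}\,E$. Joint smoothness and $\sum_i\tau_i=0$ then give the bound for both blocks. $\square$

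## Appendix D: Proof of Lemma 3

Call an execution of Mean *successful* if it meets the bound of Lemma 7, using within-machine variances when $b\ge K$. We show by induction along the run that, as long as all executions are successful, all estimates are accurate. In each step, the conclusions of Appendix B are available for the earlier part of the run.

**Geometry of the frames.** By Lemma 1, each frame point has $\mathcal E\le3r$ at the center where it was produced. This includes the frame inherited from the preceding stage. Consecutive centers differ by at most $r$. By Lemma 4(c), every frame point $w$ of a $j$-period satisfies
$$
\mathcal E_z(w)\le7\cdot2^jr\quad\text{at every center }z\text{ of that period.}\tag{9}
$$

Use the normalized coordinates of the first frame of the period. By (9), the dual part of every frame point in the period lies in $\mathcal U_z(13\cdot4^j\lambda/\eta)$. By Lemma 6, it has norm at most $13R4^j$.

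Consider the absolute determinant of the edge vectors of the dual simplex of $\mathsf F_j$. It starts at $10^{-m}$ and never exceeds $(26R4^j)^m$. A replacement multiplies it by $|\tau_i^j(\beta)|>2$. So affine independence is preserved, and a period has at most
$$
m\log_2(260R4^j)=\widetilde O(1)\tag{10}
$$
replacements. Here we used $J\le1+\log_2\kappa$.

Every dual point $\alpha$ queried in the next call of Locate lies in the ellipsoid $c+R\Sigma^{1/2}\mathbb B$ of the newest frame. Since $\mathsf F_0$ is that frame,
$$
\|\tau^0(\alpha)\|_1\le\Lambda:=1+20\sqrt mR=O(m^{5/2}).
$$
The points of $\mathsf F_0$ belong to every current period. Step 2 of Algorithm 3 therefore gives
$$
\|\tau^j(\alpha)\|_1\le2(m+1)\Lambda\quad\text{for all }j.\tag{11}
$$

**Accuracy.** A direct estimate has error at most $9\sigma/\sqrt{B(K+N)}$, where $\sigma^2$ is the variance bound of its block. By the choice of $N$ and $B$, this satisfies (1).

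Now consider (5). Put $\vartheta=\sqrt{\chi/\omega}$, which equals $1$ for the primal block and $\sqrt{\mu_2}$ for the dual block. If every Mean were exact, then $H_j$ would equal the affine map $\mathbb E[I_j-I_{j+1}]$, and (5) would telescope to $\nabla f(y,\alpha)$. There are three sources of error.

1. *The query term.* The points of $\mathsf F_0$ have $\mathcal E_z\le7r$ at the current center. Lemmas 2 and 7 bound the error by $C\Lambda\vartheta(\mathcal E_z(y,\alpha)+r)/\sqrt B$.
2. *A level $j<J$.* Each point of $\mathsf F_j$ belongs to the current $(j+1)$-period. Lemma 2 applies to its residual with $\|\tau\|_1\le2m+3$ and, by (9), with $E=14\cdot2^jr$. The error of $H_j$ at this point is at most $Cm\vartheta r/\sqrt B$.
3. *Level $J$.* All machines participate, so the error at each point of $\mathsf F_J$ is at most $9\sigma/\sqrt{B(K+N)}\le9\vartheta r/\sqrt B$.

The error of each $H_j$ is an affine map, so (11) bounds it at $\alpha$ in terms of its values on $\mathsf F_j$. The total error is at most
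$$
Cm^{9/2}(J+2)\,\vartheta\,\frac{\mathcal E_z(y,\alpha)+r}{\sqrt B}\le\eta\vartheta\,(\mathcal E_z(y,\alpha)+r).
$$
This is (1), and the induction is complete.

**Probability.** By Theorem 1 and (10), a run in which all executions succeed calls Mean at most $n_*=\widetilde O(\kappa)$ times, for a deterministic $n_*$. Each call uses fresh samples, so Lemma 7 applies conditionally on the past. Take $M=\lceil4\log(n_*/\delta)\rceil$ and apply a union bound over the first unsuccessful call.

**Cost.** A call of size $b$ takes $\widetilde O(\min\{b,K\})$ uploads and $\widetilde O(1+b/K)$ samples per machine. By (8), the first call of Locate and the call of Recover use only $\widetilde O(1)$ direct estimates, whose cost is within the claimed bounds.

If $\omega>K+N$, all $\widetilde O(\kappa)$ estimates are direct. They take $\widetilde O(\kappa K)$ uploads and $\widetilde O(\kappa+\kappa N/K)$ samples per machine, as claimed.

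Suppose that $\omega\le K+N$. A stage has $O(\kappa)$ frames, so by (10) the map $H_j$ is recomputed $\widetilde O(1+\kappa2^{-j})$ times. The definition of $J$ gives
$$
2^j<\min\Big\{\kappa,\sqrt{\tfrac{K+N}\omega}\Big\}\quad(j<J),\qquad\qquad \kappa2^{-J}\le1+\kappa\sqrt{\tfrac\omega{K+N}} .
$$
The uploads for the queries, the levels $j<J$ and level $J$ therefore total
$$
\widetilde O\Big(\kappa\min\{\omega,K\}+\sum_{j<J}\frac\kappa{2^j}\min\{\omega4^j,K\}+K\big(1+\kappa2^{-J}\big)\Big)=\widetilde O\big(K+\kappa\sqrt{\omega K}\big),
$$
where we used $\min\{a,b\}\le\sqrt{ab}$. They are also $\widetilde O(\kappa K)$, since there are only $\widetilde O(\kappa)$ calls.

In the same way, the batch sizes total
$$
\widetilde O\Big(\kappa\omega+\sum_{j<J}\kappa\omega2^j+(K+N)\big(1+\kappa2^{-J}\big)\Big)=\widetilde O\Big(K+N+\kappa\sqrt{\omega(K+N)}\Big).
$$
This is $\widetilde O(\kappa K)$ if $N\le K$. It is $\widetilde O(N+\kappa\min\{N,\sqrt{\omega N}\})$ if $N>K$. Dividing by $K$ and adding the number of calls gives the sample bound. $\square$

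## Appendix E: Proof of Theorem 2

On the event of Lemma 3, Theorem 1 gives correctness. Each batch of estimates takes one round, as does each run of Algorithm 3. This proves (a).

There are $O(\log(\kappa\Delta/\epsilon))$ stages, and $N$ is largest in the last one. In the original units, that stage has $r^2=\Theta(\epsilon/(\ell\kappa))$. The three values of $N$ are then of order
$$
\frac{\sigma_v^2}{\mu\epsilon},\qquad\frac{\kappa_2\sigma_\alpha^2}{\mu\epsilon},\qquad\frac{\kappa^2D^2\sigma_\alpha^2}{\epsilon^2}.
$$
Substituting them into Lemma 3 proves (c) and the first part of (b).

The rest of (b) holds because there are $\widetilde O(\kappa)$ calls of Mean, each involves at most $m+2$ points, and a dual upload has $m$ entries. To make the cost bounds hold surely, the server stops and returns $v_0$ if a bound would be exceeded or a localization body degenerates.

It remains to prove the statement in expectation in case (SC). Take $\ell=1$. On the event of Lemma 3, the center travels a distance of at most
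$$
\sum_s2^{-s}\sqrt\Delta\,\min\{4^s,108\kappa\}=O(\sqrt{\kappa\Delta}),
$$
and $\|\hat v-z\|^2\le\epsilon$ by Lemma 9. Let the server also return $v_0$ whenever $\|\hat v-v_0\|>C\sqrt{\kappa\Delta}$. For $C$ large enough, this never happens on that event.

The function $\phi$ is $(1+\kappa_2)$-smooth, so the gap of the output is now always at most $C'\kappa\kappa_2\Delta$. Run the algorithm with accuracy $\epsilon/2$ and $\delta=\epsilon/(2C'\kappa\kappa_2\Delta)$. The expected gap is then at most $\epsilon$, and the round bound does not depend on $\delta$. $\square$

## Appendix F: Proof of Proposition 1

We work in the original units with $d=1$. The claim is trivial if both variances vanish, so assume that they do not. Let $a=\ell/4$ and $b=\sqrt{\mu_2(a+\mu)}$. Give every machine the loss
$$
F(v,\alpha;\xi)=-\tfrac a2v^2+bv\alpha-\tfrac{\mu_2}2\alpha^2+\xi_1v+\xi_2\alpha .
$$
It is concave in $\alpha$, and its Hessian has norm at most $a+b\le\ell$. Put
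$$
\gamma^2=10\mu\epsilon,\qquad s^2=\sigma_v^2+\frac{b^2}{\mu_2^2}\sigma_\alpha^2\ge\frac{\sigma_v^2+\kappa_2\sigma_\alpha^2}4,\qquad\theta=\frac\gamma{s^2}\Big(\sigma_v^2,\ \frac b{\mu_2}\sigma_\alpha^2\Big).
$$
Consider the two instances $\xi\sim\mathcal N\big(\pm\theta,\operatorname{diag}(\sigma_v^2,\sigma_\alpha^2)\big)$.

Their primal functions are $\frac\mu2v^2\pm\gamma v$ plus a constant, and both are $\mu$-PL. At the origin the primal gap is $5\epsilon$, and the dual gap is $\theta_2^2/(2\mu_2)\le\gamma^2/(2(a+\mu))\le5\epsilon$. Both instances are therefore admissible.

The Kullback-Leibler divergence between the two laws of all $Kn$ samples is $2Kn\gamma^2/s^2$. If this is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. On one of the two instances, the output is then zero or has the wrong sign with probability at least $1/4$. Such an output has gap at least $5\epsilon$, so the expected gap exceeds $\epsilon$. Hence $Kn>s^2/(40\mu\epsilon)$, which proves the claim. $\square$
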